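\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ind}{ind}

\title[Stationary MFGs beyond monotonicity]{Existence and uniqueness beyond monotonicity for quadratic Mean Field Games: The stationary case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{AMS subject classification}
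35Q89, 49N80, 35J57, 35J61, 35A02

\section*{Key words}
Stationary mean field games, non-monotone cost, Neumann problem, critical noise, best reply strategy

\section{Abstract}
We study the stationary mean field game (MFG) with quadratic Hamiltonian, local cost $h(x,m)$ and no-flux conditions on a smooth bounded domain. Barker, Degond and Wolfram obtained existence and uniqueness when $h$ is increasing in the density $m$ and satisfies two range conditions. We drop the range conditions and replace monotonicity by explicit lower bounds that allow $\partial_m h$ to be negative. For costs $V(x)+f(m)$, with $f$ an arbitrary $C^1$ function, we find a necessary and sufficient condition: there is exactly one solution for every bounded continuous $V$ if and only if the noise is at least a critical level $\sigma_c\in[0,\infty]$, given by a variational formula. If $m^2f(m)\to0$ as $m\to0$, this happens only for increasing $f$. The power $2$ is a true threshold: on an interval, the non-monotone function $f=-\frac A2m^{-2}-\beta\log m$ with $A,\beta>0$ has $\sigma_c^2=\beta/\sqrt A$.

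\section{Introduction}

A stationary MFG describes the long-run equilibrium of a large population of agents who pay for their control and for the crowd around them \cite{LL}. With a quadratic control cost, a noise level $\sigma>0$ and a reflecting boundary, the density $m$, the value function $u$ and the ergodic constant $\lambda$ solve
\begin{subequations}\label{eq:mfg}
\begin{align}
-\tfrac{\sigma^2}{2}\Delta m-\nabla\cdot(m\nabla u)&=0 &&\text{in }\Omega, \label{eq:fp}\\
-\tfrac{\sigma^2}{2}\Delta u+\tfrac12|\nabla u|^2-h(x,m)+\lambda&=0 &&\text{in }\Omega, \label{eq:hj}\\
\partial_\nu m=\partial_\nu u&=0 &&\text{on }\partial\Omega,\\
\textstyle\int_\Omega m\,dx=1,\qquad \int_\Omega u\,dx&=0.
\end{align}
\end{subequations}
Put $\bar m=1/|\Omega|$. The main theorem of Barker, Degond and Wolfram \cite{BDW} gives a unique solution of \eqref{eq:mfg} for a continuous cost $h$, bounded in $x$, that is increasing in $m$ and satisfies
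\begin{equation}\label{eq:range}
\lim_{m\to0}\sup_x h(x,m)<\inf_x h(x,\bar m),\qquad \sup_x h(x,\bar m)<\lim_{m\to\infty}\inf_x h(x,m).
\end{equation}
Here and below, increasing means non-decreasing. Our aim is to determine how far this theorem extends.

Existence has been studied in much wider settings. For quadratic Hamiltonians on the torus see \cite{BF,CLLP}. The Neumann problem with other Hamiltonians is treated in \cite{C15,GP,MS}, under growth restrictions on the cost or the Hamiltonian, and \cite{Go} surveys the current position. Costs that reward aggregation are considered in \cite{C16,PPVV}, and costs that blow up at $m=0$ in \cite{CGPS}.

Less is known about uniqueness once the monotonicity condition of Lasry and Lions \cite{LL} is given up. For time-dependent games there are small-data results \cite{BC}, other notions of monotonicity \cite{GM} and examples with several equilibria \cite{BFi}. Criteria for stationary equilibria of discounted potential games appear in \cite{Ho}. The result closest to ours is due to Cirant and Porretta \cite{CP}. On the torus, and for more general Hamiltonians, they allow a small defect of monotonicity whose size depends on upper bounds for $m$ and $|\nabla u|$. The permitted defect therefore depends on the potential, that is, on the part $V(x)$ of the cost that does not involve $m$. We know of no earlier necessary and sufficient condition for \eqref{eq:mfg}, and of no earlier non-monotone local cost for which uniqueness holds with every potential.

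We prove three theorems, valid in every dimension on bounded connected $C^{2,\alpha}$ domains.

Theorem \ref{thm:main} gives existence and uniqueness without \eqref{eq:range}, under any one of three lower bounds on $\partial_mh$. The first covers all increasing costs. It also allows $m\partial_mh\ge-c\sigma^4e^{-C\sqrt M/\sigma^2}$, where $M$ is the oscillation of $h(\cdot,\bar m)$, and this is optimal up to the constants $c,C$. The other two concern costs that fall at least like $-m^{-2}$ near $m=0$. They allow a defect of monotonicity that is independent of the potential.

Theorem \ref{thm:converse} is a converse. Let $h$ be $C^1$ with $\liminf_{m\to0}m^3\max_x\partial_mh\le0$. Then, at any fixed noise level, uniqueness for every potential forces $h$ to be increasing.

Theorem \ref{thm:critical} settles the separable case $h=V(x)+f(m)$ for every $f\in C^1((0,\infty))$, with no sign or growth assumption. There is exactly one solution for every $V$ if and only if $\sigma\ge\sigma_c$, where $\sigma_c$ is defined in \eqref{eq:kc}. Moreover, uniqueness for every $V$ implies existence for every $V$.

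Several of our tools are classical. The Hopf--Cole transformation and the variational formulation go back to \cite{LL}, and convexity of the gradient term in the density is used in \cite{BBL}. With these tools, removing \eqref{eq:range} for increasing costs is the easy part of the paper. The exponential in our first bound is that of tunnelling estimates for spectral gaps, see \cite{KS}. For singular costs we use the Modica--Mortola inequality \cite{Mo}. For the converse we cut small regions off from the rest of the domain by layers of low density, which act like the neck of a dumbbell in \cite{Ma}. We then show that an injective gradient map has bounded Morse index, in the spirit of the link between injectivity and convexity in \cite{Ba}.

Section \ref{sec:main} contains the three theorems. Section \ref{sec:example} computes thresholds for a model cost and compares them with those of the best reply strategy (BRS), the myopic model considered alongside the MFG in \cite{BDW}. Section \ref{sec:conclusion} lists what remains open.

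\section{Existence and Uniqueness of Stationary Solutions}\label{sec:main}

The following hypotheses are in force throughout.
\begin{enumerate}[label=(A$_\arabic*$)]
\item $\Omega\subset\R^d$, $d\ge1$, is open, bounded and connected, with $C^{2,\alpha}$ boundary.
\item $h$ is continuous on $\Omega\times(0,\infty)$ and bounded on $\Omega\times[a,b]$ whenever $0<a<b<\infty$.
\end{enumerate}
Integrals with no stated domain are over $\Omega$, and $D_r(x)$ is the ball of radius $r$ about $x$. We set
\[
\kappa=\frac{\sigma^4}{4},\qquad M=\osc_\Omega h(\cdot,\bar m),\qquad
\cP=\Big\{m\in C^1(\bar\Omega):\ \min_{\bar\Omega} m>0,\ \int m=1\Big\}.
\]
For $\gamma\ge2$ we use the exponents
\begin{equation}\label{eq:theta}
q=2-\frac2\gamma\in[1,2),\qquad \theta=\min\Big\{1,\frac qd\Big\}.
\end{equation}
If $\varphi$ is continuous on $\bar\Omega\times(0,\infty)$, the notation $\partial_mh\ge\varphi$ means that $h(x,b)-h(x,a)\ge\int_a^b\varphi(x,s)\,ds$ for all $x$ and all $a<b$. No differentiability is implied. Each of the following conditions will replace monotonicity.
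\begin{enumerate}[label=(U$_\arabic*$)]
\item\label{U1} $\partial_mh\ge-\beta/m$, where $0\le\beta\le c_1\kappa\exp\big(-C_1\sqrt{M/\kappa}\big)$.
\item\label{U2} $\partial_mh\ge Am^{-\gamma-1}-Bm^{\theta-2}$, where $\gamma\ge2$, $A>0$ and
\[
0\le B\le c_2\min\big\{\kappa^{q/2}A^{1/\gamma}|\Omega|^{\theta-q/d},\ A|\Omega|^{\gamma+\theta-1}\big\}.
\]
\item\label{U3} $\partial_mh\ge\varphi(m)$, where $\varphi$ is continuous, $\liminf_{m\to0}m^3\varphi(m)>0$, $\lim_{m\to\infty}m\varphi(m)=\infty$, and $\sigma\ge\sigma_0$.
\end{enumerate}
The positive constants are fixed in the proof of Theorem \ref{thm:main}. The constants $c_1,C_1$ depend only on $\Omega$. The constant $c_2$ depends only on $\gamma$ and $\Omega$, and does not change when $\Omega$ is dilated. Finally $\sigma_0$ depends only on $\Omega$ and $\varphi$.

\subsection*{Discussion of assumptions}
Conditions (A$_1$) and (A$_2$) are the regularity hypotheses of \cite{BDW}, with connectedness made explicit. Every increasing cost satisfies \ref{U1} with $\beta=0$. None of the conditions limits the growth of $h$ from above. Conditions \ref{U2} and \ref{U3} are unaffected when a potential is added to $h$. Under \ref{U3} the cost may decrease steeply on any compact range of densities, provided the noise is large enough.

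\subsection{Sufficient conditions}

\begin{definition}\label{def:sol}
A solution of \eqref{eq:mfg} is a triple $(m,u,\lambda)$ with $m,u\in W^{2,p}(\Omega)$ for all $p<\infty$ and $m>0$, which satisfies the equations almost everywhere, the boundary conditions and the two constraints.
\end{definition}

\begin{proposition}\label{prop:hc}
Let $F(x,m)=\int_{\bar m}^mh(x,s)\,ds$ and
\[
\cE(m)=\int\Big(\frac\kappa2\frac{|\nabla m|^2}{m}+F(x,m)\Big),\qquad T(m)=-2\kappa\frac{\Delta\sqrt m}{\sqrt m}+h(x,m).
\]
The map $(m,u,\lambda)\mapsto m$ is a bijection from the solutions of \eqref{eq:mfg} onto the critical points of $\cE$ in $\cP$. These are the $m\in\cP$ for which $v=\sqrt m$ solves, for some $\lambda\in\R$,
\begin{equation}\label{eq:v}
-2\kappa\Delta v+h(x,v^2)v=\lambda v\ \text{ in }\Omega,\qquad\partial_\nu v=0\ \text{ on }\partial\Omega.
\end{equation}
\end{proposition}

\begin{proof}
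Write \eqref{eq:fp} as $\nabla\cdot\big(e^{-2u/\sigma^2}\nabla(me^{2u/\sigma^2})\big)=0$ and test with $me^{2u/\sigma^2}$. This function is then constant, so $m\in\cP$ and $u=-\sigma^2\log v+\mathrm{const}$. With this $u$, equation \eqref{eq:hj} becomes $T(m)=\lambda$, which is \eqref{eq:v}. Conversely, a weak solution of \eqref{eq:v} with $v^2\in\cP$ lies in every $W^{2,p}$, and it determines $\lambda$ and the normalised $u$. Finally,
\[
\cE'(m)\mu=\int\big(2\kappa\nabla v\cdot\nabla(\mu/v)+h(x,m)\mu\big)
\]
vanishes for all $\mu\in C^1(\bar\Omega)$ of mean zero exactly when \eqref{eq:v} holds weakly.
\end{proof}

From now on we refer to $m$ itself as the solution.

\begin{remark}
The same proof shows that the $C^2(\Omega)\cap C^1(\bar\Omega)$ solutions of \cite{BDW} satisfy Definition \ref{def:sol}. The converse holds by Schauder theory when $h$ is locally H\"older continuous. It can fail for merely continuous $h$ if $d\ge2$. For an example, take $v^2\in\cP$ constant near $\partial\Omega$, with $\Delta v$ continuous and $v\notin C^2(\Omega)$, and put $h=2\kappa\Delta v/v+\log(m/v^2)$.
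\end{remark}

\begin{theorem}\label{thm:main}
If one of \ref{U1}, \ref{U2}, \ref{U3} holds, then \eqref{eq:mfg} has exactly one solution. In particular this is so for every increasing $h$ and every $\sigma>0$.
\end{theorem}

\begin{proof}[Outline of the proof]
Lemma \ref{lem:bound} bounds $\max m/\min m$ for every solution. Proposition \ref{prop:exist} deduces existence by truncation. Lemma \ref{lem:segment} shows that two distinct solutions would violate a weighted Poincar\'e inequality. We then prove that inequality under each of the three conditions.
\renewcommand{\qedsymbol}{}
\end{proof}

\begin{lemma}\label{lem:bound}
Let $\partial_mh\ge-\beta/m$ for some $\beta\ge0$. There is $C_1=C_1(\Omega)$ such that every solution satisfies
\[
\log\frac{\max m}{\min m}\le C_1\Big(1+\sqrt{M/\kappa}+\beta/\kappa\Big).
\]
\end{lemma}

\begin{proof}
Let $R=\max m/\min m$ and $\bar v=\sqrt{\bar m}$. We may assume that $R>1$ and $0\le h(\cdot,\bar m)\le M$. Since $\min m<\bar m<\max m$, we have
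\[
h(x,m)\ge-\beta\log R\ \text{ on }\{v\ge\bar v\},\qquad h(x,m)\le M+\beta\log R\ \text{ on }\{v\le\bar v\}.
\]
Testing \eqref{eq:v} with $(v-\bar v)_+$ and with $(\bar v-v)_+$ gives $-\beta\log R\le\lambda\le M+\beta\log R$. Define $L\ge1$ by $L^2=1+(M+2\beta\log R)/(2\kappa)$, and let $w^+=\max(v,\bar v)$ and $w^-=\min(v,\bar v)$. By Kato's inequality,
\[
-\Delta w^+\le L^2w^+,\qquad-\Delta w^-\ge-L^2w^-
\]
when tested against non-negative functions in $H^1(\Omega)$. If $P_t$ denotes the Neumann heat semigroup, it follows that $w^+\le e^{L^2t}P_tw^+$ and $w^-\ge e^{-L^2t}P_tw^-$.

By the two-sided Gaussian bounds on bounded Lipschitz domains \cite{GS}, the kernel of $P_t$ lies between $e^{-C/t}$ and $e^{C/t}$ for $0<t\le1$, with $C=C(\Omega)$. Take $t=1/L$. Since $\int w^+\le2|\Omega|^{1/2}$, we get $\max v\le e^{CL}$. Since $1=\int v^2\le\bar v^{-1}(\max v)^2\int w^-$, we also get $\min v\ge e^{-CL}$. Hence
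\[
\log R\le CL\le C\Big(1+\sqrt{M/\kappa}+\sqrt{(\beta/\kappa)\log R}\Big),
\]
and Young's inequality completes the proof.
\end{proof}

\begin{proposition}\label{prop:exist}
Let $\partial_mh\ge-\beta/m$ for some $\beta\ge0$. For every $\tilde m\in\cP$ there is a solution $m$ with $\cE(m)\le\cE(\tilde m)$.
\end{proposition}

\begin{proof}
For $n>\max(\bar m,1/\bar m)$ let $h_n(x,m)=h(x,\min\{n,\max\{m,1/n\}\})$ and $F_n(x,m)=\int_{\bar m}^mh_n(x,s)\,ds$. As $h_n$ is bounded, the functional $\int(2\kappa|\nabla v|^2+F_n(x,v^2))$ has a minimiser $v_n\ge0$ on $\{v\in H^1(\Omega):\int v^2=1\}$. It solves \eqref{eq:v} with $h_n$ in place of $h$. So it lies in every $W^{2,p}$, and it is positive on $\bar\Omega$ because $v_n\ge e^{-C_n}P_1v_n$ for some constant $C_n$.

The cost $h_n$ satisfies the hypothesis of Lemma \ref{lem:bound} with the same $\beta$ and $M$ as $h$. Thus $v_n^2$ takes values in a compact subset of $(0,\infty)$ that does not depend on $n$. For large $n$ the truncation affects neither $v_n^2$ nor $\tilde m$, and we take $m=v_n^2$.
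\end{proof}

\begin{lemma}\label{lem:segment}
Let $\partial_mh\ge\varphi$, and let $m_0\ne m_1$ be solutions. Then there are $m$ on the segment joining them and a non-constant $z\in C^1(\bar\Omega)$ such that
\begin{equation}\label{eq:bad}
\int mz=0,\qquad\int\big(\kappa m|\nabla z|^2+m^2\varphi(x,m)z^2\big)\le0.
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu=m_1-m_0$, $m_t=m_0+t\mu$ and $z_t=\mu/m_t$. Then $\int m_tz_t=0$ and $z_t\not\equiv0$, so $z_t$ is not constant. Direct differentiation gives
\begin{equation}\label{eq:fisher}
\frac{d^2}{dt^2}\,\frac{|\nabla m_t|^2}{2m_t}=m_t|\nabla z_t|^2.
\end{equation}
The derivative of $t\mapsto\cE(m_t)$ vanishes at $t=0$ and at $t=1$. Therefore
\[
0=\kappa\int_0^1\!\!\int m_t|\nabla z_t|^2\,dx\,dt+\int\big(h(x,m_1)-h(x,m_0)\big)\mu
\ge\int_0^1\!\!\int\big(\kappa m_t|\nabla z_t|^2+m_t^2\varphi(x,m_t)z_t^2\big)\,dx\,dt,
\]
and \eqref{eq:bad} holds for some $(m_t,z_t)$.
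\end{proof}

\begin{proof}[End of proof of Theorem \ref{thm:main}]
Each condition implies $\partial_mh\ge-\beta'/m$ for some $\beta'\ge0$, so a solution exists. It remains to exclude \eqref{eq:bad}.

\emph{Condition \ref{U1}.} Let $C_P$ be the constant in the Poincar\'e inequality $\min_c\int(z-c)^2\le C_P\int|\nabla z|^2$, and take $c_1=\min\{1,e^{-2C_1}/(2C_P)\}$. By Lemma \ref{lem:bound}, every solution has $\max m/\min m\le R:=\exp\big(2C_1+C_1\sqrt{M/\kappa}\big)$. The same is then true of convex combinations of solutions. As $\int mz=0$,
\[
\beta\int mz^2=\beta\min_c\int m(z-c)^2\le\beta RC_P\int m|\nabla z|^2\le\frac\kappa2\int m|\nabla z|^2.
\]
This contradicts \eqref{eq:bad}.

\emph{Condition \ref{U2}.} Let $N=\int(\kappa m|\nabla z|^2+Am^{1-\gamma}z^2)>0$ and $g=|z|^{2/q}$. Apply the inequality $a+b\ge a^{q/2}b^{1/\gamma}$ to the two terms of the integrand. The powers of $m$ cancel, and we obtain
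\[
N\ge\kappa^{q/2}A^{1/\gamma}\int|z|^{2-q}|\nabla z|^q=(q/2)^q\kappa^{q/2}A^{1/\gamma}\int|\nabla g|^q.
\]
The set $S=\{m\le2\bar m\}$ has measure at least $|\Omega|/2$, and $\int_Sg^q\le(2\bar m)^{\gamma-1}N/A$. H\"older's inequality and the Sobolev--Poincar\'e inequality in $W^{1,q}(\Omega)$ give
\[
\int m^\theta z^2\le\|g^q\|_{L^{1/(1-\theta)}}\le C\Big(|\Omega|^{q/d-\theta}\int|\nabla g|^q+|\Omega|^{-\theta}\int_Sg^q\Big).
\]
Here the norm is the supremum norm when $d=1$, and $C=C(\gamma,\Omega)$ is invariant under dilations. For small $c_2$ we conclude that $B\int m^\theta z^2\le N/2$, which contradicts \eqref{eq:bad}.

\emph{Condition \ref{U3}.} Choose $A,B>0$ such that $\psi(m):=m^2\varphi(m)+B\ge A/m$ for all $m>0$. Suppose that \eqref{eq:bad} holds for a sequence $\kappa_n\to\infty$, with $m_n\in\cP$ and $z_n$ normalised by $\int z_n^2=|\Omega|$. Then
\begin{equation}\label{eq:U3}
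\int\big(\kappa_nm_n|\nabla z_n|^2+\psi(m_n)z_n^2\big)\le B|\Omega|.
\end{equation}
As above, this gives $\int|\nabla(z_n|z_n|)|\le B|\Omega|/\sqrt{\kappa_nA}\to0$. After passing to a subsequence and changing signs, $z_n|z_n|\to1$ in $L^1$, and so $z_n\to1$ in $L^2$.

Let $S_n=\{m_n\le2\bar m\}$. From $(\int_{S_n}|z_n|)^2\le\int_{S_n}m_n\cdot\int z_n^2/m_n$ and \eqref{eq:U3} we get
\[
\liminf_n\int_{S_n}m_n\ge\eta:=\frac{A|\Omega|}{4B}.
\]
Choose $K\ge2\bar m$ such that $\psi(m)\ge4B|\Omega|\eta^{-2}m$ for $m>K$. Then \eqref{eq:U3} and the Cauchy--Schwarz inequality give $\int_{\{m_n>K\}}m_n|z_n|\le\eta/2$. Hence
\[
0=\int m_nz_n\ge\int_{S_n}m_n-K\|z_n-1\|_{L^1}-\frac\eta2,
\]
which is false for large $n$. So \eqref{eq:bad} is impossible for $\sigma\ge\sigma_0(\Omega,\varphi)$.
\end{proof}

\subsection{Necessary and sufficient conditions}

In this subsection $h\in C^1(\bar\Omega\times(0,\infty))$. By \eqref{eq:fisher}, the second variation of $\cE$ at $m$ in the direction $mz$ is
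\[
Q_m(z)=\int\big(\kappa m|\nabla z|^2+m^2\partial_mh(x,m)z^2\big).
\]

\begin{definition}
The cost $h$ is \emph{well posed} if \eqref{eq:mfg} with cost $h+V$ has exactly one solution for every bounded continuous $V:\Omega\to\R$. It \emph{admits multiple equilibria} if there are at least two solutions for some $V\in C^1(\bar\Omega)$. The \emph{critical noise} $\sigma_c\in[0,\infty]$ is defined by
\begin{equation}\label{eq:kc}
\frac{\sigma_c^4}{4}=\sup\bigg\{\frac{\big(-\int m^2\partial_mh(x,m)z^2\big)_+}{\int m|\nabla z|^2}:\ m\in\cP,\ z\in H^1(\Omega)\setminus\{0\},\ \int mz=0\bigg\}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:converse}
Let $\sigma>0$ and suppose that
\begin{equation}\label{eq:mild}
\liminf_{m\to0}\ m^3\max_{x\in\bar\Omega}\partial_mh(x,m)\le0.
\end{equation}
If $h$ is increasing in $m$, it is well posed. Otherwise it admits multiple equilibria.
\end{theorem}

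\begin{theorem}\label{thm:critical}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $m\partial_mh$ be bounded below. Then $h$ is well posed if $\sigma>\sigma_c$, and it admits multiple equilibria if $\sigma<\sigma_c$.
\item Let $h=f(m)$, where $f\in C^1((0,\infty))$ is arbitrary. Then $h$ is well posed if $\sigma\ge\sigma_c$, and it admits multiple equilibria if $\sigma<\sigma_c$.
\end{enumerate}
\end{theorem}

In Theorems \ref{thm:converse} and \ref{thm:critical}(b) the energy may be unbounded below, so a second solution cannot always be found by minimisation. We use the Morse index instead.

Let $\cP_0$ be the set of smooth $m\in\cP$ that are constant near $\partial\Omega$. Let $\ind(m)$ be the largest dimension of a subspace of $\{z\in H^1(\Omega):\int mz=0\}$ on which $Q_m$ is negative definite.

\begin{remark}\label{rem:approx}
No derivative of $m$ appears in $Q_m$. A measurable $m$ of mass one, bounded away from $0$ and $\infty$, is the almost everywhere limit of a sequence in $\cP_0$ with uniform positive upper and lower bounds. Along this sequence $Q_m(z)$ and $\int mz$ converge for each $z\in H^1(\Omega)$. So strict inequalities for $Q_m$ may be checked on such rough densities and then transferred to $\cP_0$. The constraint $\int mz=0$ is restored by subtracting a small constant from $z$.
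\end{remark}

\begin{lemma}\label{lem:index}
If $h$ does not admit multiple equilibria, then $\sup_{\cP_0}\ind<\infty$.
\end{lemma}

\begin{proof}
Let $n_0$ be the largest dimension of a space of mean-zero $H^1$ functions on which $Q_{\bar m}\le0$. It is finite by Rellich's theorem. Fix $m_1\in\cP_0$ and put $m_t=(1-t)\bar m+tm_1$. We show that $\ind(m_1)\le n_0$.

\emph{Step 1: reduction to finite dimensions.} Fix $p>\max(d,2)$. Let $Y$ be the space of mean-zero functions in $L^p(\Omega)$, and $X=\{\mu\in Y\cap W^{2,p}:\partial_\nu\mu=0\}$. Let $\hat T(m)$ be $T(m)$ minus its mean. This is a $C^1$ map from the strictly positive functions in $\bar m+X$ into $Y$. Its derivative is symmetric for the $L^2$ product, with quadratic form $\tilde Q_m(\mu)=Q_m(\mu/m)$.

Uniformly in $t\in[0,1]$ we have $\tilde Q_{m_t}(\mu)\ge c\|\nabla\mu\|_2^2-C\|\mu\|_2^2$. Let $\Pi$ be the $L^2$ projection onto the span $E$ of the first $n$ non-constant Neumann eigenfunctions. For large $\Lambda$ and then large $n$, the form $\tilde Q_{m_t}(\mu)+\Lambda\|\Pi\mu\|_2^2$ is coercive on mean-zero $H^1$ functions for all $t$. By elliptic regularity, $\hat T'(m_t)+\Lambda\Pi:X\to Y$ is invertible.

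The implicit function theorem and the compactness of $[0,1]$ now give a ball $D\subset E$ about $0$ and a $C^1$ map $m(t,\xi)$ on $[0,1]\times D$ such that $m(t,0)=m_t$ and
\[
\hat T(m(t,\xi))=\hat T(m_t)+\Lambda G_t(\xi),\qquad G_t(\xi):=\xi-\Pi\big(m(t,\xi)-m_t\big).
\]
Thus $m(t,\xi)$ is a solution for the potential $-T(m_t)-\Lambda G_t(\xi)\in C^1(\bar\Omega)$. If $G_t(\xi)=G_t(\xi')$, the hypothesis gives $m(t,\xi)=m(t,\xi')$, and then $\xi=\xi'$. So each $G_t:D\to E$ is injective. Its Jacobian
\[
G_t'(\xi)=I-\Lambda\Pi\big(\hat T'(m(t,\xi))+\Lambda\Pi\big)^{-1}
\]
is symmetric. Hence $G_t=\nabla\Phi_t$ for a continuous family of $C^2$ functions $\Phi_t$ on $D$.

\emph{Step 2: comparison of indices.} For $\zeta\in E$,
\begin{equation}\label{eq:schur}
\Lambda\langle G_t'(0)\zeta,\zeta\rangle=\min_\mu\big(\tilde Q_{m_t}(\mu)+\Lambda\|\Pi\mu-\zeta\|_2^2\big).
\end{equation}
The minimum is over mean-zero $\mu\in H^1$, and it is attained at $\mu_\zeta=\Lambda(\hat T'(m_t)+\Lambda\Pi)^{-1}\zeta$.

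If $\tilde Q_{m_1}$ is negative definite on a space $W$ of mean-zero functions, then $\Pi$ is injective on $W$ by coercivity. By \eqref{eq:schur}, $G_1'(0)$ is negative definite on $\Pi W$. So $G_1'(0)$ has at least $\ind(m_1)$ negative eigenvalues. If $G_0'(0)\le0$ on a subspace of $E$, then \eqref{eq:schur} shows that $\tilde Q_{\bar m}\le0$ on its image under the injective map $\zeta\mapsto\mu_\zeta$. So $G_0'(0)$ has at most $n_0$ non-positive eigenvalues.

\emph{Step 3: continuation.} By invariance of domain, each $G_t$ is an open map. By Sard's theorem, its regular points are therefore dense in $D$. Choose regular points $\xi_0$ of $G_0$ and $\xi_1$ of $G_1$ near $0$. Then $G_0'(\xi_0)$ has at most $n_0$ negative eigenvalues, and $G_1'(\xi_1)$ has at least $\ind(m_1)$.

Let $\xi_t=(1-t)\xi_0+t\xi_1$. Since $G_t$ is injective, the only critical point of
\[
\zeta\mapsto\Phi_t(\xi_t+\zeta)-\langle G_t(\xi_t),\zeta\rangle
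\]
in a fixed small closed ball is $\zeta=0$, for every $t$. The critical groups of such a uniformly isolated critical point do not depend on $t$, and at a non-degenerate point they determine the Morse index \cite[Chapter 8]{MW}. So the Morse indices at $t=0$ and $t=1$ agree, and $\ind(m_1)\le n_0$.
\end{proof}

\begin{lemma}\label{lem:cells}
For every $\sigma>0$ we have $\sup_{\cP_0}\ind=\infty$ in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $h$ is not increasing in $m$, and \eqref{eq:mild} holds.
\item $h=f(m)$ and $\liminf_{m\to\infty}mf'(m)=-\infty$.
\item $h=f(m)$, $\limsup_{m\to0}m^{\gamma+1}f'(m)<\infty$ for some $\gamma\ge2$, and $\liminf_{m\to\infty}m^{2-\theta}f'(m)=-\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $n$. We construct a positive piecewise constant $m$ of mass one, and Lipschitz functions $z_1,\dots,z_n$ with disjoint supports, such that $Q_m(z_j)<0$ for all $j$. By Remark \ref{rem:approx}, some density in $\cP_0$ then has index at least $n-1$. Wherever $m$ is not specified below, it equals the positive constant that makes its mass one.

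(i) Choose $a,\epsilon>0$ and disjoint closed balls $\bar D_{2r}(x_j)\subset\Omega$, $j=1,\dots,n$, on which $a^2\partial_mh(\cdot,a)\le-\epsilon$. Take $r$ so small that $n(a+1)|D_{2r}|<1$. For $\delta<\min(1,r^2)$ put
\[
S_\delta=1+\delta^2\max_x\big(\partial_mh(x,\delta)\big)_+,\qquad\ell=\sqrt{\delta/S_\delta}<r.
\]
Let $m=a$ on $D_r(x_j)$ and $m=\delta$ on the rest of $D_{2r}(x_j)$. Let $z_j$ equal $1$ on $D_r(x_j)$ and fall linearly to $0$ across a shell of width $\ell$. Then
\[
Q_m(z_j)\le-\epsilon|D_r|+Cr^{d-1}\Big(\frac{\kappa\delta}{\ell}+\ell S_\delta\Big)=-\epsilon|D_r|+C(\kappa+1)r^{d-1}\sqrt{\delta S_\delta}.
\]
By \eqref{eq:mild}, $\delta S_\delta\to0$ along a sequence $\delta\to0$, so the right-hand side becomes negative.

(ii) Fix $z_j\in C_c^\infty(\Omega)$ with disjoint supports, each equal to $1$ near a point $x_j$. For large $b$ let $m=b$ on $D_r(x_j)$, where $b|D_r|=1/(2n)$. The remaining value of $m$ tends to $\bar m/2$ as $b\to\infty$. Thus $Q_m(z_j)\le C+bf'(b)/(2n)$ with $C$ independent of $b$. This is negative for suitable $b$.

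(iii) For $d=1$ we have $\theta=1$, and (ii) applies. For $d\ge2$ we have $d\theta=q$. Take $x_j$, $b$, $r$ as in (ii). Let $m=b$ on $D_r(x_j)$ and $m=\delta:=r^{2/\gamma}$ on the rest of $D_{2r}(x_j)$. Let $z_j$ equal $1$ on $D_r(x_j)$ and fall linearly to $0$ on $\partial D_{2r}(x_j)$. With positive constants independent of large $b$,
\[
Q_m(z_j)\le b^2f'(b)|D_r|+Cr^d\big(\delta r^{-2}+\delta^{1-\gamma}\big)=r^{d-q}\big(c\,b^{2-\theta}f'(b)+2C\big).
\]
Again this is negative for suitable $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
If $h$ is increasing, apply Theorem \ref{thm:main} to $h+V$. If it is not, combine Lemma \ref{lem:cells}(i) with Lemma \ref{lem:index}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}]
(a) Proposition \ref{prop:exist} gives existence for every $V$. If $\sigma>\sigma_c$, then \eqref{eq:bad} is impossible with $\varphi=\partial_mh$, so the solution is unique.

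If $\sigma<\sigma_c$, then by Remark \ref{rem:approx} and density there are $m\in\cP_0$ and $z\in C^1(\bar\Omega)$ with $\int mz=0$ and $Q_m(z)<0$. For $V=-T(m)\in C^1(\bar\Omega)$, the density $m$ is a solution that does not minimise the energy. Proposition \ref{prop:exist} provides a solution of lower energy.

(b) Suppose first that $mf'$ is not bounded below. Then $f$ is not increasing, and $mf'$ is unbounded below either near $0$ or near $\infty$. So case (i) or case (ii) of Lemma \ref{lem:cells} holds, at every noise level. Hence $\sigma_c=\infty$, and $h$ admits multiple equilibria by Lemma \ref{lem:index}.

If $mf'$ is bounded below, then by (a) and Proposition \ref{prop:exist} only uniqueness at $\sigma=\sigma_c$ remains to be proved. In that case the energy for $f+V$ is convex on $\cP$. Its critical points are then its minimisers, and they form a convex set. Suppose that $m_0\ne m_1$ are solutions and let $\mu=m_1-m_0$. Each $m_t=m_0+t\mu$ with $t\in[0,1]$ is a solution, so
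\begin{equation}\label{eq:line}
f(m_t)=\lambda(t)-V+\kappa\frac{\Delta m_t}{m_t}-\frac\kappa2\frac{|\nabla m_t|^2}{m_t^2}.
\end{equation}
The cases $t=0,1$ show that $\Delta m_0$ and $\Delta m_1$ are continuous in $\Omega$. Hence \eqref{eq:line} holds at every point of $\Omega$.

The function $\mu$ changes sign, so it vanishes somewhere in $\Omega$. Evaluating \eqref{eq:line} there shows that $\lambda(t)$ is a polynomial in $t$. Now fix $x$ with $\mu(x)>0$ and use $s=m_t(x)$ as the variable. Then $t$ and $\Delta m_t(x)$ are affine in $s$, and
\[
\nabla m_t=P+s\frac{\nabla\mu}{\mu},\qquad P:=-m_0\nabla\log\frac{\mu}{m_0}.
\]
By \eqref{eq:line}, on the interval $(m_0(x),m_1(x))$ the function $f(s)$ is a Laurent polynomial, and the coefficient of $s^{-2}$ is $-\frac\kappa2|P(x)|^2$. Nearby points $x$ give overlapping intervals, so $|P|$ is locally constant on $\{\mu>0\}$.

Take a polygonal path in $\Omega$ from a point where $\mu>0$ to a zero of $\mu$, and stop it at the first zero. Before its end point, $|P|$ is constant, so $\nabla\log(\mu/m_0)$ is bounded along the path. This contradicts $\log(\mu/m_0)\to-\infty$.
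\end{proof}

\begin{corollary}\label{cor:explicit}
Let $h=f(m)$ with $f\in C^1((0,\infty))$ not increasing. Then $\sigma_c>0$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\liminf_{m\to0}m^3f'(m)\le0$, then $\sigma_c=\infty$. This applies whenever $m^2f(m)\to0$ as $m\to0$.
\item Suppose that $mf'(m)\to\infty$ as $m\to\infty$. Then $\sigma_c<\infty$ if and only if $\liminf_{m\to0}m^3f'(m)>0$.
\item Suppose that, for some $\gamma\ge2$, $m^{\gamma+1}f'(m)$ lies between two positive constants near $m=0$. Then $\sigma_c<\infty$ on some domain $\Omega\subset\R^d$ if and only if $\liminf_{m\to\infty}m^{2-\theta}f'(m)>-\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose $a$ with $f'(a)<0$. In \eqref{eq:kc}, take $m=a$ on a small ball and $z$ of mean zero supported in that ball. This gives $\sigma_c>0$.

If $\sigma_c<\infty$, then $\ind\equiv0$ for large $\sigma$, so no case of Lemma \ref{lem:cells} can hold. This proves the first claim in (a) and necessity in (b) and (c). The second claim in (a) holds because $\liminf_{m\to0}m^3f'>0$ forces $\limsup_{m\to0}m^2f<0$.

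For sufficiency it is enough, by Theorem \ref{thm:critical}, to find a noise level at which $f$ is well posed. In (b), use \ref{U3} with $\varphi=f'$. In (c), we have $f'\ge Am^{-\gamma-1}-Bm^{\theta-2}$ for some $A,B>0$. Then \ref{U2} holds if we first take $\Omega$ to be a large ball and then take $\sigma$ large.
\end{proof}

Parts (a) and (c) show that neither the restriction $\gamma\ge2$ nor the exponent $\theta$ in \ref{U2} can be improved.

\section{Logarithmic Attraction}\label{sec:example}

We now apply the results to the cost $V(x)+f(m)$ with
\begin{equation}\label{eq:model}
f(m)=-\beta\log m-\frac{A}{2m^2},\qquad\beta>0,\quad A\ge0.
\end{equation}
The first term rewards crowding and the second rewards nearly empty regions. The function $f$ is not increasing for any value of the parameters, and
\[
Q_m(z)=\int\Big(\kappa m|\nabla z|^2+\frac Amz^2-\beta mz^2\Big).
\]

\subsection{The MFG}

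For $A=0$, Corollary \ref{cor:explicit} gives $\sigma_c=\infty$. The next result bounds the size of a potential that destroys uniqueness. It shows that \ref{U1} is optimal up to its two constants.

\begin{proposition}\label{prop:sharp}
Let $A=0$. There are $c',C'>0$, depending only on $\Omega$, with the following property. If $M\ge0$ and $\beta\ge C'\kappa\exp(-c'\sqrt{M/\kappa})$, then \eqref{eq:mfg} has at least two solutions for some smooth $V$ with $\osc V\le M$.
\end{proposition}

\begin{proof}
Fix concentric balls $D_r\subset\dots\subset D_{4r}\Subset\Omega$. Let $\rho$ be smooth with values in $[0,1]$, equal to $1$ on $D_{3r}\setminus D_{2r}$, and equal to $0$ on $D_r$ and outside $D_{4r}$. Let $\chi\in C_c^\infty(D_{3r})$ equal $1$ on $D_{2r}$. For $s\ge0$ put
\[
m=\frac{e^{-2s\rho}}{\int e^{-2s\rho}},\qquad z=\chi-\int m\chi.
\]
Then $\int m|\nabla z|^2\le Ce^{-2s}$ and $\int mz^2\ge c$. So there is $K_1=K_1(\Omega)$ such that $Q_m(z)<0$ whenever $\beta\ge K_1\kappa e^{-2s}$. Take $s=\frac12\big(\log(K_1\kappa/\beta)\big)_+$.

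The density $m$ is a solution for
\[
V=2\kappa\big(s^2|\nabla\rho|^2-s\Delta\rho\big)-2\beta s\rho.
\]
It is not a minimiser, so Proposition \ref{prop:exist} gives a second solution. If $s=0$, then $V=0$. Otherwise $\beta<K_1\kappa$, and so $\osc V\le K_2\kappa(1+s)^2$ with $K_2=K_2(\Omega)$. This is at most $M$ if we choose $C'=e^2K_1$ and $c'=2/\sqrt{K_2}$.
\end{proof}

For $A>0$ the critical noise can be computed on an interval.

\begin{proposition}\label{prop:1d}
Let $\Omega=(0,L)$ and $A>0$. The cost \eqref{eq:model} is well posed if and only if $\beta\le\sigma^2\sqrt A$.
\end{proposition}

\begin{proof}
Note that $\sigma^2\sqrt A=2\sqrt{\kappa A}$. Let $z\not\equiv0$ satisfy $\int mz=0$, with maximum $a>0$ and minimum $-b<0$. From $\int m(a-z)(z+b)\ge0$ we get $\int mz^2\le ab$. Since $z$ vanishes between its extremal points,
\[
\int\Big(\kappa m|z'|^2+\frac Amz^2\Big)\ge\sqrt{\kappa A}\int|(z^2)'|\ge\sqrt{\kappa A}\,(a^2+b^2)\ge2\sqrt{\kappa A}\int mz^2.
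\]
Thus $\beta\le2\sqrt{\kappa A}$ implies $\sigma\ge\sigma_c$.

For the converse, let $m=\delta$ on $(\delta,L-\delta)$, and spread the remaining mass evenly over the two end intervals. Let $z=1$ on the left end interval and $z=-1$ on the right one. In between, let
\[
z(x)=\frac{\sinh\big(k(L/2-x)\big)}{\sinh\big(k(L/2-\delta)\big)},\qquad k=\frac1\delta\sqrt{\frac A\kappa}.
\]
Then $\int mz=0$ and
\[
Q_m(z)=2\sqrt{\kappa A}\coth\big(k(L/2-\delta)\big)-\beta+O(\delta)\longrightarrow2\sqrt{\kappa A}-\beta\qquad\text{as }\delta\to0.
\]
By Remark \ref{rem:approx}, $\beta>2\sqrt{\kappa A}$ implies $\sigma<\sigma_c$. Theorem \ref{thm:critical}(b) completes the proof.
\end{proof}

\begin{remark}
For $d=1$ this decides whether $\sigma_c$ is finite for every $f\in C^1((0,\infty))$. It is finite if and only if either $f$ is increasing, or $\liminf_{m\to0}m^3f'>0$ and $\liminf_{m\to\infty}mf'>-\infty$. Necessity is Lemma \ref{lem:cells}(i) and (ii). In the other direction, the two limit conditions give $f'\ge Am^{-3}-\beta/m$ for some $A,\beta>0$, and then $\sigma_c^2\le\beta/\sqrt A$.
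\end{remark}

\subsection{The BRS}

The stationary BRS of \cite{BDW} asks for $m\in\cP\cap C^2(\Omega)$ such that $\frac{\sigma^2}{2}\nabla m+m\nabla[h(x,m)]$ is divergence free and has zero normal component on $\partial\Omega$.

\begin{proposition}\label{prop:brs}
Let $h=V+f$ with $f$ as in \eqref{eq:model}. If $\beta<\sigma^2/2$, the BRS has exactly one solution for every $V\in C^2(\bar\Omega)$. If $\Omega=(0,L)$, $A>0$ and $\beta\ge\sigma^2/2$, it has no solution for $V=Kx$ with $K$ large.
\end{proposition}

\begin{proof}
Let $\Psi(m)=\frac{\sigma^2}{2}\log m+f(m)$, so that the flux is $m\nabla[\Psi(m)+V]$. Testing with $\Psi(m)+V$ shows that the BRS is equivalent to $\Psi(m)+V=c$ for a constant $c$, which is the implicit equation of \cite{BDW}. If $\beta<\sigma^2/2$, then $\Psi$ is an increasing diffeomorphism from $(0,\infty)$ onto $\R$, and exactly one value of $c$ gives mass one.

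In the second case $\Psi$ is bounded above and $\Psi(m(x))\le\sup\Psi-Kx$. If $\beta=\sigma^2/2$, this reads $m\le(A/(2Kx))^{1/2}$, so the mass is less than one for large $K$. If $\beta>\sigma^2/2$, then $\Psi$ increases up to a point $m_*$ and decreases afterwards. On $(0,L)$ the density avoids the value $m_*$, so it stays either below or above it. As $K\to\infty$, the mass tends to $0$ in the first case by dominated convergence, and to $\infty$ in the second by Fatou's lemma.
\end{proof}

\subsection{Comparison}

When $A=0$, the BRS tolerates any attraction $\beta<\sigma^2/2$ whatever the potential. The MFG does not. The attraction it tolerates over all potentials of oscillation at most $M$ decays exponentially in $\sqrt M/\sigma^2$. The proof of Proposition \ref{prop:sharp} shows the mechanism: the potential creates a nearly empty layer, across which diffusion couples the two sides only weakly.

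The term $-\frac A2m^{-2}$ works against such layers. On an interval, the MFG is uniquely solvable for all potentials exactly when $\beta\le\sigma^2\sqrt A$, and the BRS exactly when $\beta<\sigma^2/2$. So the BRS has the larger range for $0<A<1/4$, and the MFG has the larger range for $A\ge1/4$.

\section{Conclusion and outlook}\label{sec:conclusion}

We have extended the existence and uniqueness theorem of \cite{BDW} to all increasing costs and to three classes of non-monotone costs. For separable $C^1$ costs, the condition $\sigma\ge\sigma_c$ describes exactly when its conclusion holds for every potential. For $C^1$ costs satisfying \eqref{eq:mild}, separable or not, the exact condition is monotonicity.

Some questions remain open. For non-separable costs that violate \eqref{eq:mild}, we have not decided the endpoint $\sigma=\sigma_c$, nor the case in which $m\partial_mh$ is unbounded below. The best constants in \ref{U1} and \ref{U2} are not determined in general. Finally, all our proofs use the quadratic Hamiltonian, and we do not know what replaces the threshold $m^{-2}$ for other control costs.

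\end{document}
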